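# Exponential Reduction in Sample Complexity without Observing Transitions: Learning Ising Models from One Snapshot per Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning an Ising model usually require either samples that are close to equilibrium, at least locally, or observations of the same system at successive times. We study data with neither property: each run of Glauber dynamics is stopped at a random time, and a single configuration is recorded. For runs started uniformly at random, we recover every graph of degree $d$ on $n$ spins, in polynomial time, from $\mathrm{poly}(d)\,e^{O(\beta)}\ln n$ snapshots without time stamps. Here $\beta$ is the largest coupling, and the smallest coupling and the mean run length are held fixed. Equilibrium samples require $e^{\Omega(\beta d)}$, so the exponential advantage of out-of-equilibrium data survives when no transition is observed. For arbitrary unknown initial distributions, we show that polynomially many time-stamped snapshots suffice at every fixed temperature and degree, and that $O(\ln n)$ suffice on lattices or for quantized couplings. Lower bounds show how the advantage disappears as the runs become longer.

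## 1. Introduction

A graphical model (GM) records which variables of a large random system interact directly. In physics, biology and neuroscience this information is rarely known in advance, and it has to be inferred from costly measurements. For Ising models, efficient reconstruction from independent equilibrium samples is well understood (Bresler, 2015; Vuffray et al., 2016; Klivans & Meka, 2017). The number of samples is logarithmic in the number of spins $n$, but it is necessarily exponential in $\beta d$, the largest coupling times the degree (Santhanam & Wainwright, 2012). In addition, a strongly coupled system may never reach equilibrium during an experiment.

Bresler et al. (2018) therefore proposed learning from a trajectory of Glauber dynamics. Dutt et al. (2021) then found that dynamics far from equilibrium is much more informative than equilibrium itself. In their M-regime, the chain is restarted from a uniform configuration and one update is observed. They proved a bound of order $e^{2\beta d}\ln n$ updates per spin and measured far smaller exponents. Gaitonde & Mossel (2024) improved the bound to $e^{O(\beta\sqrt d)}\ln n$. Dutt et al. also asked for methods that do not need the identity of the updated spin and that allow several spins to change between observations. Gaitonde et al. (2025) removed the need to see unsuccessful updates, while still observing every flip.

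All of these methods compare a configuration with its successor. This is impossible when the measurement ends the run, as in single-cell experiments, or when only the output of a sampler is stored. For such data, Jayakumar et al. (2024) proved that pseudo-likelihood succeeds on strongly metastable distributions, which nearly satisfy detailed balance. Liu et al. (2024) showed that a related local stationarity holds after a time polynomial in $n$. Neither result covers a system that is still relaxing, which is where the exponential reduction occurs.

Methods designed for non-equilibrium snapshots do exist. Dettmer et al. (2016) and Dettmer & Berg (2017) fit steady states of asymmetric Ising models through self-consistency conditions. Losses built from the evolution of unpaired marginals have been developed for continuous systems (Neklyudov et al., 2023; Gao et al., 2024; Wei & Lu, 2026) and for finite state spaces (Persiianov & Korotin, 2026). To our knowledge, no structure learning guarantee is known for Ising models from such data.

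In this work we give such guarantees, with one snapshot per run and at any temperature. Our estimator rests on a simple observation: the time derivative of the pair correlations equals the gradient of the symmetric pseudo-likelihood at the true couplings. The bias caused by the lack of equilibrium can thus be cancelled by a term that is linear in the couplings. The corrected loss is convex, but it does not split into one problem per node, so the usual analysis only controls the error averaged over edges. We obtain exact recovery from $O(\ln n)$ samples in two ways. The first is an iteration that divides the number of misclassified pairs by four in each round. The second uses the energy of a snapshot as a clock, which identifies the runs that were stopped early.

Section 2 defines the observation models. Section 3 presents the estimators, their guarantees and the lower bounds. Section 4 treats two further measurement protocols, and Section 5 concludes. The proofs are in the Supplementary Material.

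## 2. Problem statement

### 2.1. Ising model

Let $G=(V,E)$ be a graph on $V=[n]$, $n\ge2$, with degrees at most $d\ge1$. The neighborhood of $i$ is $\partial i$. For a symmetric matrix $J$ with zero diagonal and $\sigma\in\{-1,1\}^n$, put

$$U_J(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad h_i^J(\sigma)=\sum_jJ_{ij}\sigma_j .$$

The true couplings $J^\star$ vanish outside $E$ and satisfy $\alpha\le|J^\star_{ij}|\le\beta$ on $E$, where $0<\alpha\le\beta$. We write $U$ and $h_i$ when $J=J^\star$. The Gibbs distribution is $\pi\propto e^{U}$. As in the theorems of Dutt et al. (2021), there is no magnetic field. Norms of $J$ are taken over unordered pairs, and $J_i$ is the $i$-th row.

### 2.2. Glauber dynamics and observations

Each spin has an independent Poisson clock of rate one. When the clock of $i$ rings, $\sigma_i$ is redrawn with mean $\tanh h_i(\sigma)$. A unit of time is thus one sweep. Let $\sigma^t$ be the state at time $t$, $L$ the generator, $P_t=e^{tL}$, and $C_{ij}(t)=\mathbb E[\sigma_i^t\sigma_j^t]$. For $i\ne j$ and any initial distribution (Glauber, 1963),

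$$C_{ij}'(t)=\mathbb E[\ell_{ij}(\sigma^t)],\qquad \ell_{ij}:=L(\sigma_i\sigma_j)=\sigma_j\tanh h_i+\sigma_i\tanh h_j-2\sigma_i\sigma_j. \tag{1}$$

A *snapshot* is the configuration $\sigma^T$ of a run at a time $T$ that is independent of the run.

### 2.3. Snapshots with multi-start and the model selection problem

We observe one snapshot from each of $m$ independent runs, in one of two regimes.

**R-regime (restarts).** The initial state is uniform, and $T$ is exponential with known mean $\tau$. Only $\sigma^T$ is recorded. This is the multi-start scheme of Dutt et al. (2021) with geometric batch sizes, in which everything but the last configuration is erased. Equivalently, the data are i.i.d. from the steady state of Glauber dynamics reset to a uniform configuration at rate $1/\tau$ (cf. Magoni et al., 2020).

**W-regime (window).** The initial distribution is arbitrary, and $T=t_0+wS$ with $S$ uniform on $[0,1]$ and $w>0$ known. We record $\sigma^T$ and the time stamp $S$. The initial distribution and the delay $t_0\ge0$ are unknown and may differ between runs.

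Equilibrium estimators are inconsistent on such data. For a single edge in the R-regime, the observed correlation is $\frac{2\tau}{1+2\tau}\tanh J^\star$ instead of $\tanh J^\star$.

**Notation.** The couplings lie in a known finite union of closed intervals in $[-\beta,\beta]$, called *cells*. Distinct cells are at distance at least $\alpha$, and $\{0\}$ is a cell. General *real* couplings correspond to the cells $[-\beta,-\alpha]$, $\{0\}$, $[\alpha,\beta]$. The couplings are *quantized* if all cells are points, as for uniform ferromagnets and $\pm J$ spin glasses. The average over the $m$ samples is $\hat{\mathbb E}$, and $\rho=\beta d+1$.

**The snapshot model selection problem.** Given $d,\alpha,\beta$ and the data, return $E$ with probability at least $1-\delta$.

## 3. Learning Ising models from snapshots

### 3.1. Learning algorithms

We attach to each sample two weights, $0\le a\le1$ and $|b|\le B$. The table also lists a curvature constant $\kappa\le1$.

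| | $a$ | $b$ | $B$ | $\kappa$ |
|---|---|---|---|---|
| R-regime | $1$ | $1/\tau$ | $1/\tau$ | $\max\left\{\dfrac{e^{-4\beta}}{d^2(1+(d+1)^2\tau)},\ \dfrac{e^{-4\beta d}}{d+1+1/\tau}\right\}$ |
| W-regime | $4S(1-S)$ | $4(2S-1)/w$ | $4/w$ | $\dfrac{e^{-4\beta d}}{3(d+1+2/w)}$ |

The *Snapshot Pseudo-Likelihood* is the convex function

$$\textbf{S-PL:}\qquad F(J)=\hat{\mathbb E}\Big[a\sum_i\ln\cosh h_i^J(\sigma)-(2a+b)\,U_J(\sigma)\Big]. \tag{2}$$

For $a=1$ and $b=0$ it is the symmetric pseudo-likelihood loss of Besag (1975). The link between that loss and stationarity under heat-bath dynamics is known (Baddeley, 2000; see also Bergamaschi, 2026). In the R-regime, the whole correction consists of replacing $2$ by $2+1/\tau$.

Let $\mathcal K$ be the set of symmetric zero-diagonal matrices with $\|J_i\|_1\le\rho$ for all $i$. The following estimator adapts the multi-stage convex relaxation of Zhang (2013).

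> **Algorithm 1 (S-RPLE, with penalty $\lambda$).** Set $I_e=\{0\}$ for every pair $e$. Repeat the next two steps $\lceil\log_2n\rceil+1$ times.
>
> 1. Compute $\hat J\in\arg\min_{J\in\mathcal K}\ F(J)+\lambda\sum_e\operatorname{dist}(J_e,I_e)$.
> 2. Replace each $I_e$ by a cell nearest to $\hat J_e$.
>
> Return $\hat J$ and $\hat E=\{e:|\hat J_e|\ge\alpha/2\}$.

The first round is ordinary $\ell_1$ regularization. Each round is a convex program, solvable to high accuracy in polynomial time; we state the results for exact minimizers. Using the graph distance in $G$, define

$$\Gamma=\max_{v}\sum_{u}\Big(1+\frac{\kappa}{8d}\Big)^{-\operatorname{dist}(u,v)} .$$

**Theorem 1 (Learning from Snapshots).** *In either regime, suppose that*

$$m\ \ge\ 2^{19}(4+B)^2\Big(\frac{\rho\Lambda}{\kappa\alpha}\Big)^2\ln\frac{4n^3}{\delta}. \tag{3}$$

*In each of the following cases, with probability at least $1-\delta$, Algorithm 1 returns $\hat E=E$ and the stated error bound holds.*

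*i) Quantized couplings, $\Lambda=1$ and $\lambda=\kappa\alpha/(96\rho)$. Then $\hat J=J^\star$.*

*ii) Real couplings, $\Lambda=9d\sqrt\Gamma/\kappa$ and the same $\lambda$. Then $\|\hat J-J^\star\|_\infty<\alpha/2$.*

*iii) Real couplings, $\Lambda=\sqrt{nd}$ and $\lambda=\kappa\alpha/(24\rho\sqrt{nd})$, stopping after one round. Then $\|\hat J-J^\star\|_2<\alpha/2$.*

For a subgraph of a $D$-dimensional lattice or torus, $\Gamma\le(1+16d/\kappa)^D$. More generally, $\Gamma$ is bounded independently of $n$ on graphs of uniformly subexponential growth. Cases (i) and (ii) therefore give $O(\ln n)$ samples, on all graphs and on lattices respectively. The algorithm is not told the geometry. In the W-regime, the bounds do not depend on the initial distribution, the delay or the mixing time.

In the R-regime we can remove both restrictions. Shortly after a uniform start, only adjacent spins are correlated to first order in time. It would therefore suffice to know which snapshots are young. If the graph has many edges, a rough estimate of the energy reveals this. If it has few edges, the rough estimate already determines $E$. The constants $\zeta,\theta,N_0,\eta$ below depend only on $d,\alpha,\beta,\tau$ and are listed in Eq. (S8).

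> **Algorithm 2 (Energy clock).**
>
> 1. Run one round of Algorithm 1 with $\lambda=\kappa\eta/(36\rho)$. Call the result $(\tilde J,\tilde E)$.
> 2. If $|\tilde E|\le2N_0$, return $\tilde E$.
> 3. Otherwise set $\psi(\sigma)=\big(1-|U_{\tilde J}(\sigma)|/(\theta|\tilde E|)\big)_+$ and $X_{ij}=\hat{\mathbb E}[\psi(\sigma)\sigma_i\sigma_j]$ for $i\ne j$. Return the pairs with $|X_{ij}|\ge\frac\zeta6\max_e|X_e|$.

**Theorem 2 (R-regime: Exponential Reduction without Transitions).** *There is an absolute constant $c$ such that, for every graph of degree at most $d$ and all real couplings with $\alpha\le|J^\star_e|\le\beta$ on its edges, Algorithm 2 returns $E$ with probability at least $1-\delta$ whenever*

$$m\ \ge\ \Big[d\,e^{\beta}\Big(1+\frac1\alpha\Big)\Big(\tau+\frac1\tau\Big)\Big]^{c}\ln\frac n\delta .$$

The degree does not appear in the exponent. The data use $m\tau$ updates per spin on average, so this bound can be compared with the M-regime bounds $e^{2\beta d}$ and $e^{O(\beta\sqrt d)}$. Those bounds assume that the learner sees the initial state, the updated spin and the outcome of the update.

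Our value of $c$ is large and not optimized. Theorem 1 gives the explicit factor $e^{8\beta}$ for quantized couplings, and also for real couplings at the price of a factor $nd$. For instance, when $\tau\ge1$, case (i) needs $O\big(\tau^2d^{10}(1+\beta)^2\alpha^{-2}e^{8\beta}\ln(n/\delta)\big)$ snapshots.

### 3.2. $\beta$ scaling of the sample complexity

The factor $\ln n$ is necessary, because a snapshot has $n$ bits and there are $e^{\Omega(n\ln n)}$ matchings. The next theorem addresses the dependence on $\beta$ and $\tau$.

**Theorem 3 (R-regime: Lower Bounds).** *Let $n>d\ge2$ and $\beta\ge\max\{1,2\alpha\}$, and let the couplings lie in $\{0,\beta-\alpha,\beta\}$. Consider estimators that succeed with probability at least $3/4$ on every such model.*

*i) Recovering $E$ requires $m\ge\min\{\tau,e^{2\beta(d-1)}\}/(24d)$. This includes equilibrium samples, for which $\tau=\infty$.*

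*ii) Recovering $J^\star$ requires $m\ge e^{4(\beta-\alpha)}/6$. If $\tau\le1$, it requires $m\ge e^{8(\beta-\alpha)}/96$.*

At $\tau=1$, the factor $e^{8\beta}$ in Theorem 1(i) is thus optimal for recovering the couplings. More generally, fix $\alpha$, let $\tau\ge1$, and let $m^\star$ be the minimal number of snapshots for recovering $J^\star$ in this class. Up to factors polynomial in $d$ and $\beta$,

$$\max\big\{e^{4\beta},\ \min\{\tau,e^{2\beta(d-1)}\}\big\}\ \lesssim\ m^\star\ \lesssim\ \min\{\tau^2e^{8\beta},\ e^{8\beta d}\}\,\ln n .$$

The exponent is therefore of order $\beta+\min\{\ln\tau,\ \beta d\}$. The advantage over equilibrium persists until the runs last exponentially long in $\beta d$.

## 4. Applications

The proof of Theorem 1 tolerates a small bias in the gradient of $F$, which allows other measurement protocols. In this section we take $\kappa=e^{-4\beta d}/(3(d+3))$ and $\varepsilon=\kappa\alpha/(192\rho\Lambda)$. The initial distribution is arbitrary and unknown.

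### 4.1. Learning from the output of an unmixed sampler

**Corollary 1.** *In the W-regime with $w\ge4/\varepsilon$, Theorem 1 holds with $a=1$ and $b=B=0$.*

Here the time stamps are not used, and $F$ is the ordinary symmetric pseudo-likelihood. For quantized couplings or on lattices, the required $w$ does not depend on $n$. A sampler stopped after a random, bounded number of sweeps thus determines its target graph from $O(\ln n)$ outputs, even when its mixing time is exponential in $n$.

### 4.2. Learning from two measurement times

**Corollary 2.** *Let $t_0\ge1$ and $0<w\le\varepsilon/(16d)$. Suppose that a recorded fair coin decides whether a run is measured at $t_0$ or at $t_0+w$. Theorem 1 holds with $a=1$, $B=2/w$, and $b=-B$ or $b=B$ respectively.*

A single measurement time is not enough in general. Suppose that $(e^{2t}-1)\tanh\alpha\le1$. Start two spins with coupling $\alpha$ from the flip-symmetric law with $C_{12}(0)=-(e^{2t}-1)\tanh\alpha$. By Eq. (1), $C_{12}(t)=0$. The snapshot at time $t$ is then uniform, just as for two uncoupled spins started uniformly.

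## 5. Conclusions and future work

We have shown that Ising models can be learned efficiently from runs that have not equilibrated and are observed only once. The exponential reduction found by Dutt et al. (2021) persists in this setting.

Two questions remain open. For real couplings on graphs of exponential growth and an arbitrary initial distribution, our bound is polynomial rather than logarithmic in $n$. We also do not know whether one deterministic measurement time always suffices after a uniform start.

The construction of the loss extends to other dynamics. If spin $i$ flips at rate $r(\sigma_ih_i)$ with $r$ nonincreasing, then $L(\sigma_i\sigma_j)$ is the derivative in $J_{ij}$ of the convex function $\sum_k\Phi(\sigma_kh_k)$, where $\Phi'=-2r$. The rate $r(x)=e^{-x}$ gives the interaction screening objective of Vuffray et al. (2016).

## References

Baddeley, A. Time-invariance estimating equations. *Bernoulli*, 6(5), 2000.

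Bergamaschi, T. The stationarity test: a framework for learning quantum many-body systems from their thermal states. arXiv:2610.01074, 2026.

Besag, J. Statistical analysis of non-lattice data. *The Statistician*, 24(3), 1975.

Bresler, G. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

Bresler, G., Gamarnik, D., and Shah, D. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 64(6), 2018.

Combes, J. M. and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.*, 34, 1973.

Dettmer, S. L. and Berg, J. Inferring the parameters of a Markov process from snapshots of the steady state. arXiv:1707.04114, 2017.

Dettmer, S. L., Nguyen, H. C., and Berg, J. Network inference in the non-equilibrium steady state. arXiv:1607.07715, 2016.

Dutt, A., Lokhov, A. Y., Vuffray, M., and Misra, S. Exponential reduction in sample complexity with learning of Ising model dynamics. *ICML*, 2021.

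Gaitonde, J. and Mossel, E. A unified approach to learning Ising models: beyond independence and bounded width. *STOC*, 2024.

Gaitonde, J., Moitra, A., and Mossel, E. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025.

Gao, Y., Lang, Q., and Lu, F. Self-test loss functions for learning weak-form operators and gradient flows. arXiv:2412.03506, 2024.

Glauber, R. J. Time-dependent statistics of the Ising model. *J. Math. Phys.*, 4(2), 1963.

Jayakumar, A., Lokhov, A. Y., Misra, S., and Vuffray, M. Discrete distributions are learnable from metastable samples. arXiv:2410.13800, 2024.

Klivans, A. and Meka, R. Learning graphical models using multiplicative weights. *FOCS*, 2017.

Liggett, T. M. *Interacting Particle Systems*. Springer, 1985.

Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *FOCS*, 2024.

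Magoni, M., Majumdar, S. N., and Schehr, G. Ising model with stochastic resetting. arXiv:2002.04867, 2020.

Negahban, S., Yu, B., Wainwright, M. J., and Ravikumar, P. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *NeurIPS*, 2009.

Neklyudov, K., Brekelmans, R., Severo, D., and Makhzani, A. Action matching: learning stochastic dynamics from samples. *ICML*, 2023.

Persiianov, M. and Korotin, A. Discrete action matching: learning stochastic dynamics from samples via state graphs. arXiv:2610.05071, 2026.

Santhanam, N. P. and Wainwright, M. J. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 58(7), 2012.

Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

Wei, V. and Lu, F. Learning interacting particle systems from unlabeled data. arXiv:2604.02581, 2026.

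Zhang, T. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19(5B), 2013.

---

# Supplementary Material

## S1. Analysis of the estimator S-RPLE

We repeatedly use the inequality $\operatorname{sech}^2(x+z)\ge e^{-2|z|}\operatorname{sech}^2x$.

### S1.1. Conditions for controlling the estimation error

Following Negahban et al. (2009) and Vuffray et al. (2016), we isolate two properties of the data. Let $\hat Q_i=\hat{\mathbb E}[a\operatorname{sech}^2(h_i)\,\sigma\sigma^\top]$ and $\varepsilon>0$.

**Condition 1.** $\|\nabla F(J^\star)\|_\infty\le\varepsilon$.

**Condition 2.** For all $i\in V$ and $v\in\mathbb R^n$, $\ v^\top\hat Q_iv\ge\kappa\|v\|_2^2-\varepsilon\|v\|_1^2$.

Let $I_e^\star$ be the cell containing $J_e^\star$. We state three propositions and a lemma, deduce Theorem 1 from them, and then prove them.

**Proposition 1 (Concentration).** *If $m\ge8(4+B)^2\varepsilon^{-2}\ln(4n^3/\delta)$, both conditions hold with probability at least $1-\delta$.*

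**Proposition 2 (First round).** *If both conditions hold with $\varepsilon\le\lambda/4$, the first round of Algorithm 1 gives*

$$\|\hat J-J^\star\|_2\le9\rho\lambda\sqrt{|E|}/\kappa,\qquad\|\hat J-J^\star\|_1\le36\rho\lambda|E|/\kappa .$$

**Proposition 3 (Estimate with known cells).** *Let $\Lambda$ be as in case (i) or (ii) of Theorem 1, and suppose that both conditions hold with $\Lambda\varepsilon\le\kappa/(4d)$. Then $F$ has a minimizer $J^\circ$ over $\prod_eI^\star_e$ such that*

$$\max_i\|J_i^\circ-J_i^\star\|_1\le\Lambda\varepsilon/2,\qquad\|\nabla F(J^\circ)\|_\infty\le\Lambda\varepsilon .$$

**Lemma 1 (Taylor residual).** *Suppose that $\|J'_i-J^\star_i\|_1\le1/4$ for all $i$, so that $J'\in\mathcal K$. For $J\in\mathcal K$ and $\Delta=J-J'$,*

$$F(J)-F(J')-\langle\nabla F(J'),\Delta\rangle\ \ge\ \frac1{12\rho}\sum_i\Delta_i^\top\hat Q_i\Delta_i .$$

### S1.2. Proof of the structure learning theorem

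*Proof of Theorem 1.* Put $\varepsilon=\kappa\alpha/(192\rho\Lambda)$. By Eq. (3) and Proposition 1, both conditions hold with probability at least $1-\delta$. We work on this event. In case (iii), $\varepsilon\le\lambda/4$, and Proposition 2 gives $\|\hat J-J^\star\|_2\le3\alpha/8$.

In cases (i) and (ii), $\lambda=2\Lambda\varepsilon$. Since $\rho\ge\alpha d$, we have $\Lambda\varepsilon\le\kappa/(4d)$, so Proposition 3 provides $J^\circ$. Fix $J\in\mathcal K$, and let $\Delta=J-J^\circ$ and $\Pi^\star(J)=\sum_e\operatorname{dist}(J_e,I_e^\star)$.

Let $\bar J$ be the coordinatewise projection of $J$ on $\prod_eI_e^\star$. Optimality of $J^\circ$ gives $\langle\nabla F(J^\circ),\bar J-J^\circ\rangle\ge0$. Since $\|J-\bar J\|_1=\Pi^\star(J)$, it follows that

$$\langle\nabla F(J^\circ),\Delta\rangle\ge-\Lambda\varepsilon\,\Pi^\star(J).$$

Next, $J^\circ$ vanishes outside $E$, so

$$\|\Delta_i\|_1^2\le2d\|\Delta_i\|_2^2+2\rho\sum_{j\notin\partial i}|J_{ij}|.$$

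Condition 2, the bound $\varepsilon d\le\kappa/4$ and the identity $\sum_i\|\Delta_i\|_2^2=2\|\Delta\|_2^2$ now give

$$\sum_i\Delta_i^\top\hat Q_i\Delta_i\ge\kappa\|\Delta\|_2^2-4\varepsilon\rho\,\Pi^\star(J).$$

By Lemma 1 and $\Lambda\varepsilon+\varepsilon/3\le\lambda$,

$$F(J)-F(J^\circ)\ \ge\ \frac{\kappa}{12\rho}\|\Delta\|_2^2-\lambda\,\Pi^\star(J). \tag{S1}$$

Consider a round that starts with $s$ pairs for which $I_e\neq I^\star_e$, and let $J$ be its minimizer. Comparing the objective at $J$ and at $J^\circ$, and using Eq. (S1), we obtain

$$\frac{\kappa}{12\rho}\|\Delta\|_2^2\le\lambda\sum_e\Big[\operatorname{dist}(J_e,I_e^\star)+\operatorname{dist}(J_e^\circ,I_e)-\operatorname{dist}(J_e,I_e)\Big].$$

Because $J_e^\circ\in I_e^\star$, the bracket vanishes when $I_e=I_e^\star$ and is at most $2|\Delta_e|$ otherwise. The right side is thus at most $2\lambda\sqrt s\,\|\Delta\|_2$, and

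$$\|\Delta\|_2\le24\rho\lambda\sqrt s/\kappa=\alpha\sqrt s/4. \tag{S2}$$

A pair that is assigned a wrong cell at the end of the round has $|\Delta_e|\ge\alpha/2$. By Eq. (S2) there are at most $s/4$ such pairs. Initially $s=|E|<n^2$, so $s=0$ after $\lceil\log_2n\rceil$ rounds. In the last round, Eq. (S2) gives $\hat J=J^\circ$. This equals $J^\star$ in case (i), and is within $\lambda/4<\alpha/2$ of it entrywise in case (ii). ∎

### S1.3. Gradient concentration

The proof of Proposition 1 uses only the independence of the runs, the bounds on $a$ and $b$, and two properties of each run:

$$\big|\mathbb E[a\,\ell_{ij}-b\,\sigma_i\sigma_j]\big|\le\varepsilon/2\quad\text{for all }i\ne j, \tag{S3}$$

$$\mathbb E[a\operatorname{sech}^2(h_i)\,\sigma\sigma^\top]\succeq\kappa\,\mathrm{Id}\quad\text{for all }i. \tag{S4}$$

In both regimes the expectation in Eq. (S3) is zero. In the R-regime, integration by parts gives, for every function $f$,

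$$\mathbb E[Lf(\sigma^T)]=\frac{\mathbb Ef(\sigma^T)-\mathbb Ef(\sigma^0)}{\tau}, \tag{S5}$$

and $C_{ij}(0)=0$. In the W-regime, it gives

$$\int_0^14s(1-s)\,C'_{ij}(t_0+ws)\,ds=\int_0^1\frac{4(2s-1)}{w}\,C_{ij}(t_0+ws)\,ds .$$

Eq. (S4) is proved in Section S1.4.

*Proof of Proposition 1.* Differentiating Eq. (2) gives

$$\partial_{ij}F(J)=\hat{\mathbb E}\big[a(\sigma_j\tanh h^J_i+\sigma_i\tanh h^J_j)-(2a+b)\sigma_i\sigma_j\big]. \tag{S6}$$

At $J^\star$ this is $\hat{\mathbb E}[a\ell_{ij}-b\sigma_i\sigma_j]$. These derivatives and the entries of the matrices $\hat Q_i$ are at most $2n^3$ averages of independent terms bounded by $4+B$. By Hoeffding's inequality, each deviates from its mean by more than $\varepsilon/2$ with probability at most

$$2\exp\Big(-\frac{m\varepsilon^2}{8(4+B)^2}\Big)\le\frac{\delta}{2n^3}.$$

If none does, Eq. (S3) gives Condition 1 and Eq. (S4) gives Condition 2. ∎

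### S1.4. Restricted strong convexity

We realize each update with its own independent uniform random variable.

**Lemma 2 (Arbitrary start).** *For any initial distribution, $t>0$ and $v\in\mathbb R^n$,*

$$\mathbb E\big[\operatorname{sech}^2(h_i(\sigma^t))\,(v\cdot\sigma^t)^2\big]\ge\frac{e^{-4\beta d}}{d+1+1/t}\,\|v\|_2^2 .$$

*The same bound holds at an independent exponential time of mean $t$.*

*Proof.* Condition on the ring times. Call $j$ *fresh* if it has rung and its last ring came after all rings of its neighbors. No update reads the final value of a fresh spin. Condition also on the initial state and on all update variables except those of the last updates of fresh spins. The other final spins are then fixed, and the fresh spins are independent with variances at least $\operatorname{sech}^2(\beta d)\ge e^{-2\beta d}$. Hence

$$\mathbb E(v\cdot\sigma^t)^2\ge e^{-2\beta d}\sum_jv_j^2\,\mathbb P(j\text{ is fresh}).$$

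Let $k=|\partial j|+1$. At time $t$ this probability is $(1-e^{-kt})/k\ge t/(1+kt)$, and at an exponential time of mean $t$ it equals $t/(1+kt)$. Finally, $\operatorname{sech}^2h_i\ge e^{-2\beta d}$ everywhere. ∎

**Lemma 3 (Small fields).** *If $\sigma$ is uniform and $j\in\partial i$, then $\mathbb P(|h_i-J^\star_{ij}\sigma_j|\le\beta)\ge1/d$.*

*Proof.* Flip the spins of $\partial i\setminus\{j\}$ one at a time in a fixed order. Including the starting point, this produces at most $d$ configurations, each uniformly distributed. Along the way, $h_i-J^\star_{ij}\sigma_j$ moves to its negative in steps of size at most $2\beta$. It therefore lies in $[-\beta,\beta]$ for at least one of these configurations. A union bound concludes. ∎

**Lemma 4 (Uniform start).** *In the R-regime, for all $v\in\mathbb R^n$,*

$$\mathbb E\big[\operatorname{sech}^2(h_i)\,(v\cdot\sigma)^2\big]\ge\frac{e^{-4\beta}}{d^2(1+(d+1)^2\tau)}\,\|v\|_2^2 .$$

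*Proof.* Let $\mathcal Q$ be the set of spins $j$ such that no clock in $\{j\}\cup\partial j$ rings before $T$. Condition on $T$, the clocks, the update variables and the initial spins outside $\mathcal Q$. The spins in $\mathcal Q$ have been neither changed nor read. They are therefore independent and uniform, while all other final spins are fixed. Write $\mathbb E'$ for this conditional expectation.

Suppose that $\partial i\subseteq\mathcal Q$, and let $Y=\sum_{j\in\partial i}v_j\sigma_j$. Under a joint flip of $\partial i$, the function $\operatorname{sech}^2h_i$ is even and $Y$ is odd. The cross terms vanish, and

$$\mathbb E'[\operatorname{sech}^2(h_i)(v\cdot\sigma)^2]\ge\mathbb E'[\operatorname{sech}^2(h_i)Y^2]+\mathbb E'[\operatorname{sech}^2h_i]\sum_{j\in\mathcal Q\setminus\partial i}v_j^2 .$$

Choose $j\in\partial i$ with the largest $|v_j|$. The event of Lemma 3 does not depend on $\sigma_j$. On it, $\operatorname{sech}^2h_i\ge e^{-4\beta}$ for both values of $\sigma_j$, and the average of $Y^2$ over $\sigma_j$ is at least $v_j^2$. The right side is thus at least $e^{-4\beta}d^{-2}\sum_{l\in\mathcal Q}v_l^2$. This also holds when $\partial i$ is empty.

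For each $l$, the event $\partial i\cup\{l\}\subseteq\mathcal Q$ requires at most $(d+1)^2$ clocks to stay silent until $T$. Its probability is at least $1/(1+(d+1)^2\tau)$, and the lemma follows. ∎

Lemmas 2 and 4 give Eq. (S4) in the R-regime. In the W-regime, apply Lemma 2 conditionally on $S$, and use $T\ge w/2$ for $S\ge1/2$ together with $\mathbb E[a\mathbf 1_{S\ge1/2}]=1/3$.

*Proof of Lemma 1.* Taylor's formula gives

$$\ln\cosh(x+z)-\ln\cosh x-z\tanh x\ \ge\ \operatorname{sech}^2x\int_0^{|z|}(|z|-s)e^{-2s}ds\ \ge\ \frac{z^2\operatorname{sech}^2x}{2(1+|z|)} .$$

The last step uses $e^{-y}-1+y\ge y^2/(2+y)$ for $y\ge0$ (Vuffray et al., 2016). Apply this with $x=h_i^{J'}$ and $z=\Delta_i\cdot\sigma$. We have $|z|\le2\rho$, so $2(1+|z|)\le6\rho$. We also have $\operatorname{sech}^2x\ge\frac12\operatorname{sech}^2h_i$. Multiply by $a$, average over the samples and sum over $i$. The linear part of $F$ leaves no residual. ∎

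*Proof of Proposition 2.* Let $\Delta=\hat J-J^\star$. Lemma 1, the two conditions and $\|\Delta_i\|_1\le2\rho$ give

$$F(\hat J)-F(J^\star)\ge\frac\kappa{6\rho}\|\Delta\|_2^2-\frac{4\varepsilon}3\|\Delta\|_1 .$$

By optimality, the left side is at most $\lambda(\|\Delta_E\|_1-\|\Delta_{E^c}\|_1)$. Since $4\varepsilon/3\le\lambda/2$,

$$\frac{\kappa}{6\rho}\|\Delta\|_2^2+\frac\lambda2\|\Delta_{E^c}\|_1\le\frac{3\lambda}2\|\Delta_E\|_1\le\frac{3\lambda}{2}\sqrt{|E|}\,\|\Delta\|_2 .$$

This proves the $\ell_2$ bound. It also gives $\|\Delta\|_1\le4\|\Delta_E\|_1\le4\sqrt{|E|}\,\|\Delta\|_2$. ∎

### S1.5. Localization of the error

*Proof of Proposition 3.* In the quantized case, take $J^\circ=J^\star$. For real couplings we use exponential weights, in the manner of Combes & Thomas (1973).

Let $J^\circ$ minimize $F$ over the product of the intervals $I_e^\star\cap[J_e^\star-\frac1{4d},J_e^\star+\frac1{4d}]$, and put $\Delta=J^\circ-J^\star$. Then $\Delta$ is supported on $E$ and $\|\Delta_i\|_1\le1/4$. The feasible set is a product that contains $J^\star$, so $\Delta_e\,\partial_eF(J^\circ)\le0$ for each $e$ separately.

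Fix $v\in V$ and $\gamma=\kappa/(8d)$. Let $\nu_i=(1+\gamma)^{-\operatorname{dist}(v,i)}$, which is zero outside the component of $v$, and let $\nu_{ij}=\max\{\nu_i,\nu_j\}$. On edges, $\nu_i\le\nu_{ij}\le(1+\gamma)\nu_i$. Define

$$\mathcal E=\sum_i\nu_i\|\Delta_i\|_2^2,\qquad\mathcal D=\sum_{e\in E}\nu_e\Delta_e\big(\partial_eF(J^\circ)-\partial_eF(J^\star)\big).$$

Condition 1 and the Cauchy–Schwarz inequality give

$$\mathcal D\le\varepsilon\sum_i\nu_i\|\Delta_i\|_1\le\varepsilon\sqrt{d\,\Gamma\,\mathcal E}.$$

For a lower bound, let $z_i=\Delta_i\cdot\sigma$ and $u_i=\tanh(h_i+z_i)-\tanh h_i$. Then $|u_i|\le\|\Delta_i\|_1$ and $u_iz_i\ge\frac12\operatorname{sech}^2(h_i)z_i^2$. By Eq. (S6), Condition 2 and $\|\Delta_i\|_1^2\le d\|\Delta_i\|_2^2$,

$$\begin{aligned}\mathcal D&=\sum_i\hat{\mathbb E}\Big[a\,u_i\sum_{j\in\partial i}\nu_{ij}\Delta_{ij}\sigma_j\Big]\ \ge\ \sum_i\nu_i\Big(\tfrac12\Delta_i^\top\hat Q_i\Delta_i-\gamma\|\Delta_i\|_1^2\Big)\\&\ge\Big(\frac{\kappa-\varepsilon d}2-\gamma d\Big)\mathcal E\ \ge\ \frac\kappa4\,\mathcal E .\end{aligned}$$

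Since $\nu_v=1$, the two bounds imply

$$\|\Delta_v\|_1\le\sqrt{d\,\mathcal E}\le4\varepsilon d\sqrt\Gamma/\kappa=\tfrac49\Lambda\varepsilon<\tfrac1{4d}.$$

This holds for every $v$, so the added constraints $|\Delta_e|\le\frac1{4d}$ are inactive. By convexity, $J^\circ$ minimizes $F$ over $\prod_eI_e^\star$. Finally, Eq. (S6) gives

$$|\partial_{ij}F(J^\circ)|\le\varepsilon+\|\Delta_i\|_1+\|\Delta_j\|_1\le\Lambda\varepsilon,$$

because $\Lambda\ge9$. ∎

### S1.6. Other measurement protocols

Let $\operatorname{osc}_lf$ be the largest change of $f$ under a flip of spin $l$. Flip rates are at most one, so $|Lf|\le\sum_l\operatorname{osc}_lf$. By Eq. (1), $\sum_l\operatorname{osc}_l\ell_{ij}\le4(d+1)+8\le16d$. For any initial distribution we therefore have

$$|C_{ij}'|\le4,\qquad|C_{ij}''|\le16d. \tag{S7}$$

*Proof of Corollaries 1 and 2.* It suffices to check Eqs. (S3) and (S4). In Corollary 1, the expectation in Eq. (S3) equals $(C_{ij}(t_0+w)-C_{ij}(t_0))/w$. Its magnitude is at most $2/w\le\varepsilon/2$. In Corollary 2, it equals

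$$\frac{C_{ij}'(t_0)+C_{ij}'(t_0+w)}2-\frac{C_{ij}(t_0+w)-C_{ij}(t_0)}{w}.$$

By the mean value theorem and Eq. (S7), its magnitude is at most $8dw\le\varepsilon/2$. In both protocols $T\ge1/2$ with probability at least $1/2$, so Lemma 2 gives Eq. (S4). ∎

## S2. Analysis of the energy clock

In this section the initial state is uniform and $N=|E|$. The constants are

$$\begin{gathered}\zeta=\frac{\alpha e^{-4\beta}}{d},\qquad t_1=\frac{\zeta^2}{256d},\qquad y=\frac{\alpha\zeta t_1}{4},\qquad\theta=\frac{y^2}{900\beta^2d},\qquad t_2=\min\Big\{t_1,\tau,\frac{\theta}{8\beta}\Big\},\\ \omega=\frac{\zeta^2t_2^2}{1152\,\tau},\qquad N_0=\Big\lceil\frac{4800\beta^2d}{\omega^3\theta^2}\Big\rceil,\qquad\eta=\min\Big\{\frac{\alpha}{9N_0},\frac{\alpha\theta\omega}{6\beta}\Big\}.\end{gathered} \tag{S8}$$

They satisfy $\zeta,\omega\le1$, $t_1\le1/d$ and $\theta\le y\le\min\{\beta,\beta^2\}$.

Let $\Psi(x)=(1-|x|/\theta)_+$ and define

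$$\psi^\star(\sigma)=\Psi\big(U(\sigma)/N\big),\qquad\bar\psi(t)=\Psi\big(\mathbb EU(\sigma^t)/N\big)\,\mathbf 1_{t\le t_1}.$$

The next proposition says that weighting a snapshot by its energy is nearly the same as weighting it by a function of its age that vanishes after $t_1$.

**Proposition 4 (Energy as a clock).** *If $N\ge N_0$, then $\mathbb E|\psi^\star(\sigma^t)-\bar\psi(t)|\le\omega$ for every $t\ge0$.*

**Lemma 5 (Early correlations).** *Let $K_{ij}=C'_{ij}(0)$. Then $|C_{ij}(t)-tK_{ij}|\le8dt^2$. On non-edges, $K_{ij}=0$. On edges, $K_{ij}$ has the sign of $J^\star_{ij}$ and $\zeta\le|K_{ij}|\le2$.*

### S2.1. Proof of the structure learning theorem

*Proof of Theorem 2.* Let $\lambda=\kappa\eta/(36\rho)$ and suppose that

$$m\ge\max\big\{128(4+B)^2\lambda^{-2},\ 2\omega^{-2}\big\}\ln(8n^3/\delta).$$

By Eq. (S8) and the first expression for $\kappa$ in the table, the prefactor is bounded by a fixed power of $d\,e^\beta(1+1/\alpha)(\tau+1/\tau)\ge2$. The hypothesis of the theorem therefore implies this bound for a suitable $c$.

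By Propositions 1 and 2, $\|\tilde J-J^\star\|_1\le\eta N$ with probability at least $1-\delta/2$. We work on this event. Each misclassified pair contributes at least $\alpha/2$ to that norm, so

$$|\tilde E\triangle E|\le\frac{2\eta N}{\alpha}\le\frac{2N}{9N_0}.$$

In particular, $\tilde N=|\tilde E|$ lies in $[N/2,3N/2]$.

*Few edges.* If $\tilde N\le2N_0$, then $N\le4N_0$ and $|\tilde E\triangle E|<1$. The algorithm returns $E$.

*Many edges.* Otherwise $N\ge N_0$. For every configuration,

$$\Big|\frac{U_{\tilde J}}{\tilde N}-\frac UN\Big|\le\frac{\eta N}{\tilde N}+\frac{\beta|N-\tilde N|}{\tilde N}\le\frac{6\beta\eta}{\alpha}\le\theta\omega .$$

Hence $|\psi-\psi^\star|\le\omega$ everywhere. The function $\psi^\star$ does not depend on the data. By Hoeffding's inequality, with probability at least $1-\delta/2$, all averages $\hat{\mathbb E}[\psi^\star\sigma_i\sigma_j]$ are within $\omega$ of their means. With Proposition 4, this gives

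$$\big|X_{ij}-\mathbb E[\bar\psi(T)\,C_{ij}(T)]\big|\le3\omega .$$

Put $\Omega=\mathbb E[T\bar\psi(T)]$. For $t\le t_2$, Eq. (S7) gives $|\mathbb EU(\sigma^t)|\le4\beta tN\le\theta N/2$, and so $\bar\psi(t)\ge1/2$. Since $t_2\le\tau$,

$$\Omega\ge\int_0^{t_2}\frac{t}{2e\tau}\,dt\ge\frac{t_2^2}{12\tau}.$$

It follows that $3\omega\le\zeta^2\Omega/32$. As $\bar\psi$ vanishes after $t_1$, Lemma 5 yields

$$|X_{ij}-\Omega K_{ij}|\le3\omega+8dt_1\Omega\le\zeta^2\Omega/16 .$$

Thus $|X_{ij}|\le\zeta^2\Omega/16$ on non-edges, and $\zeta\Omega/2\le|X_{ij}|\le3\Omega$ on edges. The threshold $\frac\zeta6\max_e|X_e|$ lies in $[\zeta^2\Omega/12,\ \zeta\Omega/2]$, so it selects exactly $E$. ∎

### S2.2. Short-time behavior

*Proof of Lemma 5.* The expansion follows from Eq. (S7) and $C_{ij}(0)=0$. By Eq. (1),

$$K_{ij}=\mathbb E[\sigma_j\tanh h_i]+\mathbb E[\sigma_i\tanh h_j]$$

for uniform $\sigma$. With $h'=h_i-J_{ij}^\star\sigma_j$, the first term is

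$$\tfrac12\,\mathbb E\big[\tanh(h'+J^\star_{ij})-\tanh(h'-J^\star_{ij})\big].$$

It vanishes on non-edges. On an edge, the bracket always has the sign of $J^\star_{ij}$, and its magnitude is at least $2\alpha e^{-4\beta}$ when $|h'|\le\beta$. By Lemma 3, the term has magnitude between $\zeta$ and $1$. The second term is symmetric. ∎

**Lemma 6 (Concentration of the energy).** *For $N\ge1$, $t\le1/d$ and $0<z\le\beta$,*

$$\mathbb P\big(|U(\sigma^t)-\mathbb EU(\sigma^t)|\ge zN\big)\le2\exp\Big(-\frac{z^2N}{300\beta^2d}\Big).$$

*Proof.* We first recall a standard propagation bound (cf. Liggett, 1985, Chapter I). Couple two runs that initially differ only at $i$, using the same clocks and update variables. A disagreement can be created at $j$ only when a neighbor disagrees. The disagreement probabilities therefore satisfy $p_j'\le\sum_{l\in\partial j}p_l$. With $A$ the adjacency matrix, this gives $\operatorname{osc}(P_sU)\le e^{sA}\operatorname{osc}(U)$ entrywise.

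The $\ell_2$ and $\ell_\infty$ operator norms of $A$ are at most $d$, and $\operatorname{osc}_iU\le2\beta|\partial i|$. For $s\le1/d$ we obtain

$$\sum_i(\operatorname{osc}_iP_sU)^2\le8e^2\beta^2dN\le60\beta^2dN,\qquad\max_i\operatorname{osc}_iP_sU\le6\beta d .$$

Fix $|\xi|\le1/(6\beta d)$. For $0\le s\le t$, let $g_s=P_{t-s}U$ and $\varphi(s)=\mathbb E\exp(\xi g_s(\sigma^s))$. Write $r_i\le1$ for the flip rate of spin $i$, and $\nabla_ig$ for the change of $g$ under that flip. Using $e^x-1-x\le x^2$ on $[-1,1]$,

$$\varphi'(s)=\mathbb E\Big[e^{\xi g_s}\sum_ir_i\big(e^{\xi\nabla_ig_s}-1-\xi\nabla_ig_s\big)\Big]\le60\,\xi^2\beta^2dN\,\varphi(s).$$

The initial spins are independent, so the bounded differences inequality gives

$$\varphi(0)\le\exp\big(\xi\,\mathbb EU(\sigma^t)+\tfrac{60}{8}\xi^2\beta^2dN\big).$$

Since $t\le1$, it follows that

$$\mathbb E\exp\big(\xi(U(\sigma^t)-\mathbb EU(\sigma^t))\big)\le\exp(75\,\xi^2\beta^2dN).$$

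Apply Markov's inequality with $\xi=\pm z/(150\beta^2d)$. ∎

### S2.3. Old snapshots do not look young

Lemma 6 only covers short times. Reversibility extends the conclusion that we need to all later times, without any mixing assumption.

**Lemma 7 (No return).** *Let $N\ge1$ and $\mathcal Y=\{\sigma:|U(\sigma)|\le\theta N\}$. For every $t\ge t_1$,*

$$\mathbb P(\sigma^t\in\mathcal Y)\le\frac{\beta^2}{\theta^2N}+2e^{-\theta N}.$$

*Proof.* By Lemma 5,

$$\mathbb EU(\sigma^{t_1})\ge\alpha N(\zeta t_1-8dt_1^2)\ge2yN .$$

Since $\theta\le y$, Lemma 6 with $z=y$ gives $\mathbb P(\sigma^{t_1}\in\mathcal Y)\le2e^{-3\theta N}$.

The generator is self-adjoint and nonpositive in $L^2(\pi)$. Consequently

$$q(t)=2^{-n}\sum_{x\in\mathcal Y}e^{U(x)}P_t(x,\mathcal Y),$$

which is a positive multiple of $\langle\mathbf 1_{\mathcal Y},P_t\mathbf 1_{\mathcal Y}\rangle_\pi$, is nonincreasing in $t$. On $\mathcal Y$, the weight $e^{U}$ lies between $e^{-\theta N}$ and $e^{\theta N}$. Therefore

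$$\mathbb P(\sigma^0\in\mathcal Y,\ \sigma^t\in\mathcal Y)\le e^{\theta N}q(t)\le e^{\theta N}q(t_1)\le e^{2\theta N}\,\mathbb P(\sigma^{t_1}\in\mathcal Y)\le2e^{-\theta N}.$$

Finally, $U(\sigma^0)$ has mean zero and variance at most $\beta^2N$. Chebyshev's inequality gives $\mathbb P(\sigma^0\notin\mathcal Y)\le\beta^2/(\theta^2N)$. ∎

*Proof of Proposition 4.* We use $e^{-x}\le1/x$ for $x>0$. For $t>t_1$, we have $\bar\psi(t)=0$ and $\psi^\star\le\mathbf 1_{\mathcal Y}$. By Lemma 7 and $\theta\le\beta^2$, the expectation is at most $3\beta^2/(\theta^2N)\le\omega$.

For $t\le t_1$, note that $\Psi$ takes values in $[0,1]$ and is $1/\theta$-Lipschitz. Lemma 6 with $z=\omega\theta/2$ bounds the expectation by

$$\frac\omega2+2\exp\Big(-\frac{\omega^2\theta^2N}{1200\beta^2d}\Big)\le\frac\omega2+\frac{2400\beta^2d}{\omega^2\theta^2N_0}\le\omega .\qquad∎$$

## S3. Lower bounds in the R-regime

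An estimator that succeeds with probability $3/4$ on two models with different answers forces the two laws of the data to be at total variation distance at least $1/2$. In the constructions below, all remaining spins are isolated. They are uniform and independent of the others, so we ignore them. A configuration is *aligned* if all its spins are equal.

*Proof of Theorem 3(i).* Let $k=d+1\ge3$. Compare the complete graph on $k$ spins with couplings $\beta$ to the same model without the edge $(1,2)$. Let $M=\sum_i\sigma_i$, $M_i=M-\sigma_i$ and $g=\sum_{i<j}\sigma_i\sigma_j$. In both models,

$$Lg=\sum_i\big(|M_i|-M_i\sigma_i\big)-\sum_i\big(|M_i|-M_i\tanh h_i\big).$$

All summands in the two sums are nonnegative. The first sum vanishes on aligned configurations. On the others, the minority spins (either half when $M=0$) contribute $(k-|M|)(|M|+1)\ge k$.

For the second sum, write $l=|M_i|$ and recall that $\beta\ge1$. For $i\ge3$, we have $h_i=\beta M_i$, and the summand is at most $2le^{-2l}<1/3$. For $i\in\{1,2\}$, it is at most $l\big(1-\tanh(\beta(l-1))\big)\le1$. It follows that

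$$Lg\ge\tfrac23(k-2)\ge\tfrac{2k}9\ \ \text{on non-aligned states},\qquad Lg\ge-2kd\,e^{-2\beta(d-1)}\ \ \text{on aligned states}.$$

By Eq. (S5), $\mathbb E[Lg]\le kd/(2\tau)$; in equilibrium, $\mathbb E[Lg]=0$. In both models, the probability that a snapshot is not aligned is therefore at most

$$\frac{9d}{2}\Big(\frac1{2\tau}+2e^{-2\beta(d-1)}\Big)\le p:=\frac{12d}{\min\{\tau,e^{2\beta(d-1)}\}}.$$

By flip symmetry, both snapshot laws give mass at least $(1-p)/2$ to each of the two aligned states. Their total variation distance is at most $p$, so $mp\ge1/2$. ∎

*Proof of Theorem 3(ii).* Take a triangle whose three couplings equal $J\in\{\beta-\alpha,\beta\}$, and put $u=1/(1+e^{4J})$ and $r=1/\tau$. By symmetry, the snapshot law is uniform on the aligned states and uniform on the others. It is thus determined by the probability $p$ of not being aligned.

The dynamics leaves the aligned set at rate $3u$ and enters it at rate $1-u$. Eq. (S5) gives $3u(1-p)-(1-u)p=r(p-3/4)$, so

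$$p=\frac{3u+3r/4}{1+2u+r},\qquad0\le\frac{\partial p}{\partial u}=\frac{3+3r/2}{(1+2u+r)^2}\le3 .$$

The values $p,p'$ of the two models satisfy $|p-p'|\le3e^{-4(\beta-\alpha)}$. The first bound follows from $m|p-p'|\ge1/2$.

If $\tau\le1$, then $p,p'\in[3/8,3/4]$. The Kullback–Leibler divergence per sample is then at most

$$\frac{(p-p')^2}{p'(1-p')}\le48\,e^{-8(\beta-\alpha)} .$$

By Pinsker's inequality, $m$ times this quantity must be at least $1/2$, which is the second bound. ∎
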